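# Slowing down conjugate gradients using rounding errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the worst case number of steps of the textbook conjugate gradient method in $p$-bit floating point arithmetic, with rounding to nearest and rows summed from left to right. For order $n$, condition number $\kappa\ge n^3$, and $p$ at least a large constant times $\log\kappa$, this number is
$$\Theta(n)\cdot\exp\Theta\big(\min\{\sqrt{n\log\kappa/p},\ \log\kappa\}\big).$$
So about $n\log\kappa$ bits are necessary and sufficient for convergence in $O(n)$ steps. The lower bound uses sparse symmetric matrices, depending on $p$, whose rounded products behave as if the eigenvalues were not real. It proves, for this implementation, Vaidya's assertion that conjugate gradients needs very high precision. In particular, at the precision of his linear programming algorithm, a Newton system allowed by its invariants can take $2^{\Omega(\sqrt n)}$ steps.

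## 1. Introduction

We study the solution of a linear system
$$Hx=f$$
by the method of conjugate gradients (CG) [5], where $H$ is symmetric positive definite of order $n$ with condition number at most $\kappa$. The *error* of $x$ is $\|x-x^*\|_H/\|x^*\|_H$, where $x^*=H^{-1}f$ and $\|x\|_H^2=x^THx$. A *$p$-bit number* has the form $k2^e$ with $k,e$ integers and $|k|<2^p$. Every arithmetic operation is rounded separately to the nearest $p$-bit number, with ties to even. Each entry of a matrix-vector product is summed from left to right.

In exact arithmetic CG stops within $n$ steps. It stops within $q+1$ steps if it is preconditioned by a matrix that differs from $H$ in rank $q$. Both facts suggest ways to improve the linear programming algorithm of Vaidya [14]. That algorithm takes $O(m^{1.5}nL)$ operations on $O(L)$-bit numbers for $m$ constraints and $n$ variables. Here $L$ is the sum of the logarithms of $m+n$, the common denominator of the data, and one plus their largest subdeterminant.

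For sparse programs, exact CG matches this count with no fast matrix multiplication and no stored inverse. Also, Vaidya's matrix changes in rank $O(r^2)$ over $r\le\sqrt m$ iterations, so an old inverse could serve as a preconditioner in place of his incremental updates. Nesterov and Nemirovsky [9] proposed an acceleration based on CG. Vaidya objected that CG needs very high precision in the worst case, but gave no proof. The same concern motivates recent sparse linear solvers [7, 12].

Greenbaum [3], building on Paige [10], showed that finite precision CG converges as fast as the best polynomial that is small on tiny intervals around the eigenvalues. Experiments agree with this bound [4]. The closest work to ours is by Musco, Musco and Sidford [8]. They gave spectra with $O(p\log\kappa)$ points for which such a polynomial needs degree $\kappa^{\Omega(1)}$. That limits Greenbaum's upper bound, but leaves open what the rounding errors actually do. Sinha [13] recently gave a sufficient precision for CG, and a two-dimensional lower bound depending on $\kappa$. We know of no earlier proof that CG can take more than $O(n)$ steps when $p$ is a large multiple of $\log\kappa$.

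In what follows, $c_0$ is a small and $C_0$ a large absolute constant.

**Theorem 1.** *Let $n\ge C_0$, $\kappa\ge3n^2$, $p\ge C_0\ln\kappa$ and $\ell=\ln(\kappa/n^2)$. There is a system of order $n$, with $p$-bit entries, at most 23 nonzeros per row and condition number at most $\kappa$, on which $p$-bit CG needs*
$$\Omega\Big(n\exp\frac{\ell}{\sqrt{4+C_0\,p\ell/n}}\Big)$$
*steps to reach error $c_0$.*

**Theorem 2.** *Let $\kappa\ge n\ge C_0$ and $p\ge C_0\ln\kappa$. On every system of order $n$ with $p$-bit entries and condition number at most $\kappa$, $p$-bit CG reaches error $\kappa^{-2}$ within*
$$\min\big\{2n\exp\sqrt{12\,n\ln\kappa/p},\ O(\sqrt\kappa\log\kappa)\big\}$$
*steps.*

Together they give the formula in the abstract. We summarize three consequences, all for $p\ge C_0\ln\kappa$.

**Small systems.** If $n\ge p\ell^2$, the bound of Theorem 1 is $\Omega(\sqrt\kappa)$. So with $O(\log\kappa)$ bits CG can need $\Omega(\sqrt\kappa)$ steps on a system of order $O(\log^3\kappa)$.

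**Bit complexity.** Let $\kappa\ge n^5$ and $X=n\ell/p$. Then $\ell\ge3\ln X$, so the exponent $(4/\ell^2+C_0/X)^{-1/2}$ is at least $\ln X-O(1)$. Hence $p$ times the number of steps is $\Omega(n^2\log\kappa)$. If an operation costs $p$, then CG costs $\Omega(n^3\log\kappa)$ on sparse systems, whichever precision is chosen. For comparison, Kelner [7] solves sparse polynomially conditioned systems in $\tilde O(n^2)$ bit operations.

**Linear programming.** For the program $\max\{c^Tx:Ax\ge b\}$ with slacks $s=Ax-b$, Vaidya uses the potential
$$F(x,\zeta)=\sum_i\ln s_i+m\ln(c^Tx-\zeta).$$
Call $(x,\zeta,D)$ a *state* if it satisfies the invariants of his algorithm. These say that $F(x,\zeta)$ is within $0.04$ of its maximum over $x$, and that $D$ is diagonal with $1/1.1\le D_{ii}s_i^2\le1.1$. The *Newton system* of the state is
$$\Big(A^TDA+\frac{m\,cc^T}{(c^Tx-\zeta)^2}\Big)\xi=\nabla_xF(x,\zeta).$$
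We form it exactly and then round its entries. One iteration raises $\zeta$ by $(c^Tx-\zeta)/(30\sqrt m)$. A second state is *at most $r$ iterations later* if its parameter exceeds $\zeta$ by at most $r$ times this amount.

**Theorem 3.**

*(a) For all large $n$ and all $L_0\ge n$ there is a linear program with at most $n$ variables, $O(n)$ constraints, $O(1)$ nonzeros per constraint and $L=\Theta(L_0)$, with the following property. For every $p$ above a suitable constant times $L$, some state has a Newton system on which $p$-bit CG needs $\Omega(n)\exp\Omega(\sqrt{nL/p})$ steps to reach error $c_0$.*

*(b) Let $r$ be large, $m\ge r^2$ and $8C_0\ln r\le p\le r^2/\ln^3r$. There is a linear program with $m$ constraints, fewer than $r^2$ variables and $O(\log m)$-bit data that has two states, the second at most $r$ iterations later, with the following property. On the Newton system of the second state, $p$-bit CG preconditioned by the matrix of the first needs $\Omega(r^4/(p\log^3r))$ steps to reach error $c_0$.*

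Thus at $O(L)$ bits a single solve can take $2^{\Omega(\sqrt n)}$ steps. The $O(r^2)$ bound for an old preconditioner needs nearly $r^2$ bits.

Theorem 1 rests on three ideas. The first is to force one particular rounding error. We build a symmetric block in which several coordinates stay exactly proportional, and in which one small term is lost in every product. The computed operator is then nonsymmetric and has no real eigenvalue. The second idea is to write the computed residual in the block as a determinant. The nonreal part bounds every singular value from below, however the other rounding errors fall. So each root of the CG polynomial can reduce this residual by only a factor $2^{-O(p)}$. The third idea is a weighted average of logarithms over a geometric spectrum. It comes from [8], and we sharpen it to get the right exponent.

The results have the following limits. The hard matrix depends on $p$, and has entries about $2^{-p}$ times its norm. The proof uses the order of summation, and does not cover fused multiply-add or reorthogonalization. Theorem 3 does not assert that a run from a prescribed starting point visits the bad states. It does not analyze the particular algorithm of [9], or restrict speed-ups by other means such as [2, 6].

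Section 2 describes the method. Sections 3, 4 and 5 prove Theorems 1, 2 and 3.

## 2. The conjugate gradient method

The method starts with $x_0=0$ and $g_0=d_0=f$. Step $k$ consists of the following computations.

1. $w_k:=Hd_k$ and $\alpha_k:=g_k^Tg_k/d_k^Tw_k$.
2. $x_{k+1}:=x_k+\alpha_kd_k$ and $g_{k+1}:=g_k-\alpha_kw_k$.
3. $\beta_k:=g_{k+1}^Tg_{k+1}/g_k^Tg_k$ and $d_{k+1}:=g_{k+1}+\beta_kd_k$.

All symbols denote computed values. Write $\mathrm{fl}$ for rounding and $u=2^{-p}$. Rounding has relative error at most $u$, and commutes with multiplication by $\pm2^e$.

Throughout, $\kappa\ge n\ge C_0$ and $p\ge C_0\ln\kappa$. A quantity is *negligible* if its norm is at most $u\kappa^{O(1)}$, with an exponent independent of $C_0$. We write $\approx$ when a difference is negligible.

Given $K$, let $\Gamma$ be the lower bidiagonal matrix with indices $0,\dots,K-1$ and entries
$$\Gamma_{kk}=\alpha_k^{-1/2},\qquad\Gamma_{k+1,k}=(\beta_k/\alpha_k)^{1/2}.$$
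Let $T=\Gamma\Gamma^T$, and let $Q$ have the columns $(-1)^kg_k/\|g_k\|$ for $k<K$.

The next lemma is of the kind found in [3, 10]. Its proof uses only relative error bounds, so it may be applied after rescaling $H$ and $f$.

**Local Lemma.** *Let $G$ be symmetric with spectrum in $[1,\kappa]$, let $\|f\|=1$, and let $K\le\kappa$. Suppose that for $k<K$ we have $\|g_k\|\ge\kappa^{-3}$ and $\|w_k-Gd_k\|\le u\kappa^{O(1)}\|d_k\|$. Then the coefficients in $\Gamma$ are defined and positive, and the following hold.*

*(a) $f-Gx_K\approx g_K$ and $\|x_K\|\le\kappa^{O(1)}$.*

*(b) $\|T\|\le3\|G\|$.*

*(c) Consecutive columns of $Q$ have negligible inner product, and every column of $GQ-QT$ but the last is negligible. Also $\|g_{K-1}\|^2\le2\beta_0\cdots\beta_{K-2}$.*

**Proof.** Put $\rho_k=\|g_k\|^2$. We show by induction on $k<K$ that $\rho_k\le2\kappa$ and $\kappa^{-4}\le\|d_k\|\le\kappa^5$.

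Suppose this holds up to $k$, and $k+1<K$. For $j\le k$ we then have $\alpha_j\approx\rho_j/d_j^TGd_j$ and $\beta_j\approx\rho_{j+1}/\rho_j$. Both lie between fixed powers of $\kappa$. The vector updates hold, with $Gd_j$ for $w_j$, up to negligible errors. Therefore
$$\frac{g_{j+1}^Td_{j+1}}{\rho_{j+1}}\approx1+\frac{g_{j+1}^Td_j}{\rho_j}\approx\frac{g_j^Td_j}{\rho_j}.$$
The errors only add up, over at most $\kappa$ steps. So these ratios are $\approx1$, and $g_{j+1}^Td_j\approx0$. It follows that
$$g_{j+1}^TG^{-1}g_{j+1}\approx g_j^TG^{-1}g_j-\alpha_j\rho_j,\qquad\frac{\|d_{j+1}\|^2}{\rho_{j+1}^2}\approx\frac1{\rho_{j+1}}+\frac{\|d_j\|^2}{\rho_j^2}.$$
The first relation gives $\rho_{k+1}\le2\kappa$. The second gives $\|d_{k+1}\|^2\approx\rho_{k+1}^2\sum_{j\le k+1}\rho_j^{-1}$, which lies in $[\kappa^{-6},4\kappa^9]$. This completes the induction. Summing the updates gives (a).

For $0<j<K$ we have
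$$g_{j+1}^Tg_j/\alpha_j\approx(d_j-g_j)^TGd_j\approx\beta_{j-1}\,d_j^TGd_{j-1},$$
$$\alpha_{j-1}\,d_j^TGd_{j-1}\approx g_j^T(g_{j-1}-g_j)+\beta_{j-1}\rho_{j-1}\approx g_j^Tg_{j-1}.$$
So $g_{j+1}^Tg_j/(\alpha_j\rho_j)$ changes negligibly from $j-1$ to $j$. It is negligible for $j=0$, since $d_0=g_0$. Thus $g_{j+1}^Tg_j\approx0$ for all $j<K$.

Eliminating the directions gives
$$Gg_j\approx-\frac{\beta_{j-1}}{\alpha_{j-1}}g_{j-1}+T_{jj}\,g_j-\frac1{\alpha_j}g_{j+1},$$
with the first term absent for $j=0$. Together with $\beta_j\rho_j/\rho_{j+1}\approx1$, this gives (c). It also gives $T_{jj}\approx g_j^TGg_j/\rho_j\le\|G\|$. Finally, $2\,\mathrm{diag}(T)-T$ is similar to $T$ by a diagonal matrix of signs, so it is positive definite. This proves (b). ■

## 3. Bounding the number of steps from below

Let $N=\lfloor c_1n\rfloor$, $\Lambda=4N^2$ and $\lambda^*=\Lambda e^\ell$. Let $\mathcal S$ consist of the $2N+1$ integers
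$$\mu_j=1+j^2\quad(0\le j\le N),\qquad\lfloor\Lambda e^{j\ell/N}\rfloor\quad(1\le j\le N).$$
Let $M$ be the least power of two above $C_1\lambda^*$, and let $\varepsilon=uM/256$. We choose $C_1$ large, then $c_1$ and $c_0$ small, and then $C_0$ large. The implied constants in the next lemma do not depend on $C_1$.

**Block Lemma.** *There is a fixed $4\times4$ matrix $E$ with four distinct nonreal eigenvalues. There is a fixed linear injection $\iota:\mathbb R^4\to\mathbb R^{23}$, each coordinate of which is a power of two times a coordinate of the argument. For every $\lambda\in\mathcal S$ there is a symmetric $p$-bit matrix $H_\lambda$ of order 23 such that:*

*(a) its eigenvalues lie between $\Omega(\lambda)$ and $O(M)$;*

*(b) $H_\lambda\iota(z)=\lambda\iota(z)+O(\varepsilon\|z\|)$;*

*(c) for every $p$-bit vector $z$, the computed product of $H_\lambda$ and $\iota(z)$ is exactly $\iota(z')$, where $z'=(\lambda I+\varepsilon E)z+O(u\lambda\|z\|)$.*

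Let $H$ be the direct sum of the $H_\lambda$. Let $f$ equal $\iota(0,0,0,1)$, which will be the last unit vector, in every block. Pad $H$ with an identity matrix, and $f$ with zeros, to order $n$. The condition number is $O(C_1N^2e^\ell)\le\kappa$.

By (c) and the form of $\iota$, every block of $x_k,g_k,d_k$ stays in the image of $\iota$. The padding stays zero. So we can use the Local Lemma with $G$ equal to $\lambda I$ on the block of $H_\lambda$ and to $I$ on the padding.

For positive numbers $\theta_1,\dots,\theta_K$ define
$$\Pi(\lambda)=\prod_{l=1}^K\frac{\max\{u,\ |\theta_l-\lambda|-\sqrt u\}}{\theta_l}.$$

**Residual Lemma.** *Suppose $K\le\kappa$ and $\|g_k\|\ge\kappa^{-3}\|f\|$ for $k<K$. Let the $\theta_l$ be the eigenvalues of $T$. Then the block of $g_K$ belonging to $\lambda$ has norm $\Omega(\Pi(\lambda))$.*

**Degree Lemma.** *Suppose $K\le\kappa$ and $\sum_{\lambda\in\mathcal S}\Pi(\lambda)^2/\lambda\le10^{-4}$. Then $K=\Omega(Ne^{\gamma\ell})$, where $\gamma=(4+24p\ell/N)^{-1/2}$.*

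**Proof of Theorem 1.** Let $x_K$ be the first iterate with error at most $c_0$. We may assume $K\le\kappa$, since the claimed bound is $O(\sqrt\kappa)$.

Suppose $\|g_k\|<\kappa^{-3}\|f\|$ for some $k<K$. By the Local Lemma and part (b) of the Block Lemma, the first such $k$ has $f-Hx_k\approx g_k$. Its error is then at most $2\kappa^{-5/2}<c_0$, contrary to the choice of $K$. So the Local and Residual Lemmas apply to $K$.

We have $\|x^*\|_H^2=f^TH^{-1}f=O(\sum_{\mathcal S}1/\lambda)=O(1)$. Hence $g_K^TH^{-1}g_K=O(c_0^2)$. Every nonzero $y$ in the image of $\iota$ satisfies
$$y^TH_\lambda^{-1}y\ge\|y\|^4/y^TH_\lambda y\ge\|y\|^2/(2\lambda).$$
The Residual Lemma now gives $\sum\Pi(\lambda)^2/\lambda=O(c_0^2)\le10^{-4}$, and the Degree Lemma gives the theorem. ■

We prove the three lemmas in turn.

### 3.1. A block that loses its symmetry

**Proof of the Block Lemma.** Let $v=(2,2,1,1,2)^T$ and $J=M(e_3-e_4)(e_3-e_4)^T$, where $e_i$ are the unit vectors of $\mathbb R^5$. Let
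$$B=\begin{pmatrix}2\lambda&0&0&-2\lambda&0\\0&M&-2M&2\lambda&0\\0&-2M&8M&-4M&\lambda/2\\-2\lambda&2\lambda&-4M&4M&\lambda/2\\0&0&\lambda/2&\lambda/2&\lambda/2\end{pmatrix}.$$
Divide the 23 indices into groups I to VII, of sizes $1,5,5,5,5,1,1$. Put
$$H_\lambda=\begin{pmatrix}\lambda&0&8\varepsilon e_3^T&0&0&\varepsilon&0\\0&B&J&0&\varepsilon I&\varepsilon v/8&0\\8\varepsilon e_3&J&B&\varepsilon I&0&0&\varepsilon v/4\\0&0&\varepsilon I&\lambda I&0&\varepsilon v/8&0\\0&\varepsilon I&0&0&\lambda I&0&\varepsilon v/4\\\varepsilon&\varepsilon v^T/8&0&\varepsilon v^T/8&0&\lambda&-\varepsilon\\0&0&\varepsilon v^T/4&0&\varepsilon v^T/4&-\varepsilon&\lambda\end{pmatrix},\qquad\iota(z)=\begin{pmatrix}8z_1\\z_1v\\z_2v\\z_1v\\z_2v\\z_3\\z_4\end{pmatrix}.$$
Then make one change in the order of the indices: *move the last index of group II to just after group III.*

Part (b) holds because $Bv=\lambda v$ and $Jv=0$.

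For (a), write $H_\lambda=\lambda S_1+MS_2+\varepsilon S_3$ with fixed matrices $S_i$. On a vector with parts $x,y$ in groups II and III, the quadratic form of $S_2$ is
$$(x_2-2x_3)^2+(y_2-2y_3)^2+3(x_3-x_4)^2+3(y_3-y_4)^2+(x_3-x_4+y_3-y_4)^2.$$
So $S_2\succeq0$, and in its kernel $x$ and $y$ each have the form $(a,2b,b,b,d)$. Such a part contributes
$$2(a-b)^2+\tfrac12(d+2b)^2+4b^2$$
to the form of $S_1$. On the other groups $S_1$ is the identity. Thus $S_1$ is positive definite on the kernel of $S_2$. Hence $S_1+C_2S_2\succ0$ for some constant $C_2$, and (a) follows for $C_1\ge C_2$.

For (c), first multiply $B$ alone by $av$, where $a$ is a $p$-bit number. With $t=\mathrm{fl}(\lambda a)$, the partial sums after the nonzero entries are as follows.

| row | partial sums |
|---|---|
| 1 | $4t,\ 2t$ |
| 2 | $2Ma,\ 0,\ 2t$ |
| 3 | $-4Ma,\ 4Ma,\ 0,\ t$ |
| 4 | $-4t,\ 0,\ -4Ma,\ 0,\ t$ |
| 5 | $t/2,\ t,\ 2t$ |

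Every addition is exact, and the result is $tv$.

The entries of $J$ do not change this. In group II they meet rows 3 and 4 just before the last term from $B$, when the partial sum is zero, and they cancel. In group III they come before the terms from $B$, and cancel in the same way.

One more term occurs in row 3 of group III, which begins
$$64\varepsilon z_1+Mz_1-Mz_1.$$
The distance from a nonzero $p$-bit number $s$ to any other is at least $u|s|$. Since $64\varepsilon=uM/4$, the first addition returns $Mz_1$ and the second returns zero. This is the term that is lost.

Rounded addition of two terms is commutative. So the computed rows of groups I to V are exactly the multiples prescribed by $\iota$ of
$$z_1'=\mathrm{fl}\big(\mathrm{fl}(\mathrm{fl}(\lambda z_1)+\varepsilon z_2)+\varepsilon z_3/8\big),\qquad z_2'=\mathrm{fl}\big(\mathrm{fl}(\mathrm{fl}(\lambda z_2)+\varepsilon z_1)+\varepsilon z_4/4\big).$$
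The last two rows have entries $O(\lambda)$, so their rounding errors are $O(u\lambda\|z\|)$. Using $v^Tv=14$, we obtain (c) with
$$E=\begin{pmatrix}0&1&1/8&0\\1&0&0&1/4\\23/2&0&0&-1\\0&7&-1&0\end{pmatrix}.$$
Its characteristic polynomial is $\mu^4-\frac{83}{16}\mu^2+\frac{465}{64}$. As a quadratic in $\mu^2$ this has discriminant $-551/256$. So the four roots are distinct and not real. ■

### 3.2. The residual as a determinant

**Proof of the Residual Lemma.** Fix $\lambda$. In this proof $g_k,d_k,w_k$ denote the preimages under $\iota$ of the blocks belonging to $\lambda$.

Choose a fixed identification of $\mathbb R^4$ with $\mathbb C^2$ under which $E$ is a complex diagonal matrix whose diagonal entries have positive imaginary parts. Identify $(a,b)\in\mathbb C^2$ with the quaternion $a+b\mathbf j$. In the Euclidean inner product of the quaternions,
$$\langle Ey,\mathbf iy\rangle=\Omega(|y|^2).$$
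The use of quaternions lets us write every error as a multiplier.

By the Block Lemma, $w_k=\phi_kd_k$ for a quaternion $\phi_k$ with
$$|\phi_k-\lambda|=O(\varepsilon),\qquad\langle\phi_k,\mathbf i\rangle\ge\Omega(\varepsilon)-O(u\lambda^*).\tag{1}$$
Here we used $\langle\phi y,\mathbf iy\rangle=\langle\phi,\mathbf i\rangle|y|^2$. If $d_k=0$, take $\phi_k=\lambda+\varepsilon\mathbf i$.

Rounding a vector multiplies it on the left by a quaternion $1+O(u)$. So there are such quaternions $a_k,a_k',b_k,b_k'$, with $b_0=1$, for which
$$g_{k+1}=a_k(g_k-\alpha_ka_k'\phi_kd_k),\qquad d_{k+1}=b_{k+1}(g_{k+1}+\beta_kb_k'd_k).$$
Put $P_k=a_{k-1}\cdots a_0=1+O(Ku)$. Write $g_k=P_k\hat g_k$ and $d_k=b_kP_k\hat d_k$. Then
$$\hat g_{k+1}=\hat g_k-\alpha_k\hat\phi_k\hat d_k,\qquad\hat d_{k+1}=\hat g_{k+1}+\beta_k\omega_k\hat d_k,\tag{2}$$
where
$$\hat\phi_k=P_k^{-1}a_k'\phi_kb_kP_k,\qquad\omega_k=P_k^{-1}a_k^{-1}b_k'b_kP_k.$$
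Conjugation fixes real numbers and preserves norms. Hence $\omega_k=1+O(u)$ and $\hat\phi_k=\phi_k+O(u\lambda+Ku\varepsilon)$. So (1) also holds for $\hat\phi_k$.

Eliminate $\hat g_0,\dots,\hat g_{K-1}$ from (2). This gives
$$\mathcal M\,(\hat d_0,\dots,\hat d_{K-1})^T=(0,\dots,0,\hat g_K)^T,$$
where $\mathcal M$ is tridiagonal with
$$\mathcal M_{k,k+1}=-1,\qquad\mathcal M_{k+1,k}=-\beta_k\omega_k,\qquad\mathcal M_{kk}=1+\beta_k\omega_k-\alpha_k\hat\phi_k.$$
The term $\beta_k\omega_k$ is absent from the last diagonal entry.

We take determinants and singular values of quaternion matrices as real matrices of order $4K$. Multiply $\mathcal M$ on the right by the identity matrix with its first column replaced by $(\hat d_kg_0^{-1})_k$. This factor has determinant 1. The first column of the product is zero except for its last entry $\hat g_Kg_0^{-1}$. Deleting that row and column leaves a triangular matrix with diagonal entries $-1$. Therefore
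$$|\det\mathcal M|=(|\hat g_K|/|g_0|)^4.$$

A real diagonal similarity turns $\mathrm{diag}(\alpha_k)^{-1}\mathcal M$ into
$$X=\Gamma^T\Gamma-\mathrm{diag}(\hat\phi_k)+\Delta.$$
Here $\Delta$ accounts for the differences $\omega_k-1$. It is tridiagonal with entries $O(u\|T\|)$, so $\|\Delta\|=O(u\lambda^*)$ by the Local Lemma.

The matrix $\Gamma^T\Gamma$ is real symmetric, so $\langle\Gamma^T\Gamma y,\mathbf iy\rangle=0$ for every quaternion vector $y$. By (1), for large $C_1$,
$$|\langle Xy,\mathbf iy\rangle|\ge\big(\Omega(\varepsilon)-O(u\lambda^*)\big)\|y\|^2\ge u\|y\|^2.$$
So every singular value of $X$ is at least $u$.

Also $X$ is within $O(\varepsilon)\le\sqrt u$ of $\Gamma^T\Gamma-\lambda I$. The singular values of that matrix are the numbers $|\theta_l-\lambda|$, each four times. By Weyl's inequality,
$$|\det X|^{1/4}\ge\prod_l\max\{u,|\theta_l-\lambda|-\sqrt u\}.$$
Since $\prod\alpha_k=1/\prod\theta_l$, we get $|\hat g_K|\ge\Pi(\lambda)|g_0|$. Finally $|P_K|\ge1/2$. ■

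### 3.3. Counting the roots

Put $\Sigma=\sum_l\min\{1,\Lambda/\theta_l\}$. The Degree Lemma follows at once from the next two lemmas, both under its hypotheses. The first says that there are many small roots. The second says that each small root forces many others.

**Lemma 3.3.1.** $\Sigma\ge N/10$.

**Lemma 3.3.2.** *There is a number $W_0\ge e^{\gamma\ell-1}/2$ with $K\ge W_0\,(\Sigma/4-O(\log N))$.*

**Proof of Lemma 3.3.1.** Suppose $\Sigma<N/10$. Move each $\theta_l$ that is within $u^{1/4}$ of some $\mu_j$ onto that $\mu_j$. Let $R$ be the polynomial with the resulting roots and $R(0)=1$. Either $R(\mu_j)=0$, or each of its factors agrees in absolute value with the corresponding factor of $\Pi(\mu_j)$ up to a factor $1+O(u^{1/4})$. In both cases $|R(\mu_j)|\le2\Pi(\mu_j)$.

Write $R=R_1R_2$, where $R_1$ has the roots up to $\Lambda$ and $R_1(0)=R_2(0)=1$. Then $\deg R_1\le\Sigma$. On the complex disc $|x|\le\Lambda$ we have $|R_2|\le e^\Sigma$, and on $[0,\Lambda/2]$ we have $R_2\ge e^{-\Sigma}$.

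Let $R_3$ be the Taylor polynomial of $R_2$ at 0 of degree $\lfloor N/2\rfloor$. On $[0,\Lambda/2]$, Cauchy's estimate gives
$$|R_2-R_3|\le e^\Sigma2^{-\lfloor N/2\rfloor}\le e^{-\Sigma}.$$
So $P=R_1R_3$ has degree at most $N$, with $P(0)=1$ and $|P(\mu_j)|\le4\Pi(\mu_j)$.

Interpolate $P$ at $\mu_0,\dots,\mu_N$. We have
$$\prod_i\mu_i\le\frac{\sinh\pi}{\pi}N!^2\le4N!^2,\qquad\prod_{i\ne j}|\mu_i-\mu_j|\ge\tfrac12(N-j)!\,(N+j)!\ge\tfrac12N!^2.$$
So the $j$th Lagrange polynomial has absolute value at most $8/\mu_j$ at 0. Since $\sum1/\mu_j<3$, the Cauchy–Schwarz inequality gives
$$1\le32\sum_j\Pi(\mu_j)/\mu_j\le32\sqrt{3\cdot10^{-4}}<1,$$
a contradiction. ■

**Proof of Lemma 3.3.2.** Let $h=3\ell/N$ and $\ell'=\ell-h$. Then $\gamma^{-2}=4+8hp$ and $\gamma h\le1$. Put $\tau_l=\ln(\theta_l/\Lambda)$, and define
$$\chi(y)=\begin{cases}p,&|y|\le h,\\\min\{p,\,-\ln(1-e^{h-|y|})\},&|y|>h.\end{cases}$$
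This function is even, nonincreasing in $|y|$, and at least $e^{-|y|}$.

Fix $t\in[0,\ell']$ and let $j=\lceil tN/\ell\rceil+1$. The number $\lambda=\lfloor\Lambda e^{j\ell/N}\rfloor$ belongs to $\mathcal S$. It lies in $[\Lambda e^t,\Lambda e^{t+h}]$, at distance more than 1 from both ends.

Consider the $l$th factor of $\Pi(\lambda)$, and put $y=t-\tau_l$ and $y^+=\max\{y,0\}$. The factor is at least $e^y-1$ if $y>h$, and at least $1-e^{y+h}$ if $y<-h$. It is always at least $e^{y^+}u/(2\kappa)\ge e^{y^+-p}$. To see this, use the bound $u/\theta_l$ if $\theta_l\le2\kappa$, and the bound $1/2$ otherwise.

So the logarithm of the factor is at least $y^+-\chi(y)$. Since $\Pi(\lambda)^2\le\lambda$,
$$\sum_l\big[(t-\tau_l)^+-\chi(t-\tau_l)\big]\le\tfrac12(\ln\Lambda+h+t).\tag{3}$$

We average (3) with the weight $W(t)=\cosh\gamma(\ell'-t)$. Put $W_0=W(0)$ and
$$\Psi(\tau)=\gamma^2\int_0^{\ell'}W(t)\big[(t-\tau)^+-\chi(t-\tau)\big]\,dt.$$
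Expanding the logarithm in $\chi$ and using $\gamma\le1/2$, we get
$$Z:=\int_{-\infty}^\infty\chi(y)\cosh\gamma y\,dy\le2hp\cosh\gamma h+e^{\gamma h}\sum_{k\ge1}\frac2{k^2-1/4}.$$
The series has sum 4, and $e^{\gamma h}\le1+h$. Hence $Z\le4+4hp$.

Let $0\le\tau\le\ell'$. Then
$$\gamma^2\int_0^{\ell'}W(t)(t-\tau)^+dt=W(\tau)-1,\qquad\int_{-\infty}^\infty W(t)\chi(t-\tau)\,dt=ZW(\tau).$$
The range $t<0$ contributes at least $W_0e^{-\tau}$ to the second integral. Also $W(\tau)\ge W_0e^{-\tau}$. Therefore
$$\Psi(\tau)+1\ge(1-\gamma^2Z)W(\tau)+\gamma^2W_0e^{-\tau}\ge\gamma^2(4hp+1)W_0e^{-\tau}\ge\tfrac14W_0e^{-\tau}.$$
By the monotonicity of $\chi$, we have $\Psi(\tau)\ge\Psi(0)$ for $\tau<0$ and $\Psi(\tau)\ge\Psi(\ell')$ for $\tau>\ell'$. So for every $\tau$,
$$\Psi(\tau)\ge\tfrac14W_0\min\{1,e^{-\tau}\}-1.$$
Integrating (3) against $\gamma^2W$ now gives
$$\tfrac14W_0\Sigma-K\le\tfrac12W_0(\gamma\ln\Lambda+\gamma h+1).$$
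Finally $W_0\ge e^{\gamma\ell'}/2\ge e^{\gamma\ell-1}/2$. ■

## 4. Bounding the number of steps from above

Rescale so that the spectrum of $H$ lies in $[1,\kappa]$ and $\|f\|=1$. The Local Lemma then applies with $G=H$. The next lemma is a form of Greenbaum's theorem [3]. We give a short proof by iterating the augmentation of Paige [11].

**Lemma 4.1.** *Suppose $2\le K\le\kappa$ and $\|g_k\|\ge\kappa^{-3}$ for $k<K$. Let $P$ be a polynomial of degree less than $K$ with $P(0)=1$. Then $\|g_{K-1}\|\le3\sqrt\kappa\max|P(x)|$, where $x$ ranges over the real points within $e^{-p/3}$ of the spectrum of $H$.*

**Proof of Theorem 2.** It suffices to find $P$ with $P(0)=1$, of degree $k\le\kappa-1$, with $|P|\le\kappa^{-4}$ on these points. For then Lemma 4.1 shows that $\|g_j\|<\kappa^{-3}$ for some $j\le k$. By the Local Lemma, the first such $j$ has error at most $\kappa^{-2}$.

A Chebyshev polynomial gives $k=O(\sqrt\kappa\log\kappa)$. So we may assume that the other bound in the theorem is the smaller one.

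Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues. Take $P(x)=\prod_j(1-x/\lambda_j)^{\nu_j}$, where
$$\nu_j=1+\lceil3V_j/p\rceil,\qquad V_j=\sum_{i<j}\nu_i\ln(\lambda_j/\lambda_i).$$
Put $k_j=\nu_1+\dots+\nu_j$. For any $a>0$,
$$k_j+aV_j\le\Big(1+\frac3{ap}\Big)(k_{j-1}+aV_j)+2,\qquad k_j+aV_{j+1}\le\Big(1+a\ln\frac{\lambda_{j+1}}{\lambda_j}\Big)(k_j+aV_j).$$
Hence $k_n\le2n\exp(3n/(ap)+a\ln\kappa)$, and the best $a$ gives the stated bound. Within $e^{-p/3}$ of $\lambda_j$ we have
$$|P|\le(1+e^{-p/3})^{k_n}\,e^{V_j-\nu_jp/3}\le2e^{-p/3}\le\kappa^{-4}.\quad■$$

**Proof of Lemma 4.1.** Write $\doteq$ for equality up to negligible errors outside the last column. This relation survives left multiplication by a matrix of norm $\kappa^{O(1)}$. It also survives right multiplication by such a matrix if that matrix is upper triangular. We have $HQ\doteq QT$.

Write $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. Since $Q^THQ$ is symmetric, $(UT-TU)+(U^TT-TU^T)$ is negligible outside its last row and column. The first superdiagonal of $U$ is negligible. So up to negligible errors the first term is strictly upper triangular and the second is strictly lower triangular. Thus $UT\doteq TU$.

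Put $V=(I+U)^{-1}$ and $S=UV=I-V$. Then
$$S^TS+(QV)^TQV=I,$$
so $\|S\|\le1$ and $\|V\|\le2$. Also $VT-TV=V(TU-UT)V\doteq0$. By telescoping, the matrices $Y_i=QVS^i$ satisfy $HY_i\doteq Y_iT$ for $0\le i<K$. Since $S^K=0$, we have $\sum_iY_i^TY_i=I$.

Stack the $Y_i$ into a matrix $Y$ with orthonormal columns. Let $\hat H$ be the direct sum of $K$ copies of $H$. Let $Y'$ and $R$ be $Y$ and $YT-\hat HY$ without their last columns. Then $R$ is negligible and $Y'^TR$ is symmetric. So
$$\tilde H=\hat H+RY'^T+Y'R^T-Y'(Y'^TR)Y'^T$$
is symmetric and negligibly far from $\hat H$. It satisfies $\tilde HY=YT$ exactly outside the last column.

The columns of $Y$ are therefore exact Lanczos vectors of $\tilde H$. Run exact CG on $\tilde H$ with the first column as right hand side. Its residual after $K-1$ steps has norm $\prod_{k\le K-2}T_{k,k+1}$ divided by the leading minor of $T$ of order $K-1$. This quotient is $\sqrt{\beta_0\cdots\beta_{K-2}}$. By the optimality of exact CG, it is at most $2\sqrt\kappa\max|P|$ over the spectrum of $\tilde H$. Part (c) of the Local Lemma completes the proof. ■

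## 5. Newton systems of linear programs

Take $H$ and $f$ from section 3, without the padding. Let $\vartheta\in[1,\kappa]$ and $\delta\in[1/(2\kappa),1/\kappa]$ be powers of two. We construct a program with two states whose Newton matrices are essentially $\vartheta I$ and $H$.

**Weights.** Let $\mathcal A$ be the set of nonzero integer vectors in a large fixed cube centered at 0 in $\mathbb R^{23}$. Consider the cone generated by the matrices $aa^T$, $a\in\mathcal A$. If the cube is large enough, this cone contains $S_2$, and has the positive definite matrices $I$ and $S_1+C_2S_2$ in its interior. An interior point is a combination of all the generators with positive weights. Recall that
$$H_\lambda=\lambda(S_1+C_2S_2)+(M-C_2\lambda)S_2+\varepsilon S_3.$$
So in each block we can write
$$\vartheta I=\delta^2e_{23}e_{23}^T+\sum_aD^0_a\,aa^T,\qquad H_\lambda=\delta^2e_{23}e_{23}^T+\sum_aD^1_a\,aa^T,$$
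with $D_a^0=\Theta(\vartheta)$ and $\Omega(\lambda)\le D_a^1\le O(\kappa)$.

The weights depend on $p$ only through a correction $O(\varepsilon)$. Hence there are dyadic numbers $s_a^y$, for $y=0,1$, that are independent of $p$, have $O(\log\kappa)$ bits, and satisfy $1/1.1\le D_a^y(s_a^y)^2\le1.1$. We give $a$ and $-a$ the same weights and the same $s^y_a$.

**The program.** There is a vector variable $x$ with blocks $x_\lambda$, and a scalar variable $y$. We maximize $y$. The *main constraints* are $y\ge-1$ and, in every block,
$$a^Tx_\lambda+(1-y)s_a^0+y\,s_a^1\ge0\quad(a\in\mathcal A),\qquad e_{23}^Tx_\lambda\ge-1/\delta.$$
Let $\Xi$ be the sum of $s^0/s^1+s^1/s^0$ over the main constraints, where $s^y$ is the slack at the point $(0,y)$.

Suppose that $m\ge r^2$ and $\Xi\le c_2r^2$, for a small constant $c_2$. Put $Y=\lceil100\sqrt m/r\rceil$. Add copies of the constraint $y\le Y$ until there are $m$ constraints. The feasible set is bounded and has an interior.

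**Lemma 5.1.** *The program has states at $(0,0)$ and $(0,1)$, the second at most $r$ iterations later. Their Newton matrices are $\vartheta I$ and $H$, each extended by one positive diagonal entry. Both right hand sides are $(\delta f,0)$.*

**Proof of Theorem 3.** The extra coordinate of the Newton system stays zero throughout CG. Multiplying the right hand side by $\delta$ scales the computation exactly. Preconditioning by $\vartheta I$ leaves the iterates unchanged, since $\vartheta$ is a power of two. So the bound of Theorem 1 applies to the second state, with or without the preconditioner.

(a) Take $\kappa=2^{L_0}$. We need only the second state, so we replace each $s_a^0$ by $s_a^1$. The proof of Lemma 5.1 for that state is unaffected. Now $\Xi=O(n)$, and we take $r=\Theta(\sqrt n)$ and $m=\lceil r^2\rceil$. The program does not depend on $p$.

Each row of the constraint matrix has $O(1)$ nonzero entries, all bounded integers. By Hadamard's inequality, $L=O(n+\log\kappa)$. Some $s_a^1$ is $O(M^{-1/2})$, which forces a common denominator $\kappa^{\Omega(1)}$. So $L=\Theta(L_0)$. The exponent in Theorem 1 is $\Omega(\min\{\ell,\sqrt{n\ell/p}\})=\Omega(\sqrt{nL/p})$.

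(b) Since $\sum_{\mathcal S}\lambda^{-1/2}=O(\log n)$, we have
$$\Xi=O\big(n\sqrt{\kappa/\vartheta}+\sqrt\vartheta\log n\big).$$
Take $n=\lceil64p\ln^2r\rceil$. For a small constant $c_3$, take $\sqrt\vartheta$ within a factor two of $c_3r^2/\ln r$, and take $\sqrt\kappa=\sqrt\vartheta\,c_3r^2/n$. Then $\Xi\le c_2r^2$.

For large $r$ we have $n<r^2$ and $\max\{\vartheta,3n^2\}\le\kappa\le r^8$. Hence $p\ge C_0\ln\kappa$ and $n\ge p\ell^2$. Theorem 1 gives $\Omega(\sqrt\kappa)=\Omega(r^4/(p\log^3r))$ steps. ■

**Proof of Lemma 5.1.** For $y=0,1$ choose $\zeta_y$ so that $\partial F/\partial y=0$ at $(0,y)$. There are at most $\Xi$ main constraints, and they contribute at most $\Xi$ in absolute value to this derivative. Therefore
$$\Big|\frac m{y-\zeta_y}-\frac m{Y-y}\Big|\le2\Xi.$$
Since $\Xi Y^2/m=O(c_2)$, it follows that $|\zeta_y-(2y-Y)|\le1/2$. Hence
$$1\le\zeta_1-\zeta_0\le3\le r\,(0-\zeta_0)/(30\sqrt m).$$

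Use the weights $D^y_a$ for the constraints indexed by $\mathcal A$, and the exact inverse squared slacks for the others. The contributions of $a$ and $-a$ cancel in the gradient with respect to $x$. They also cancel in the matrix entries that couple $x$ with $y$. This gives the stated Newton systems.

The true Hessian of $-F$ is block diagonal in the same way, and its $x$ block is at least $\Omega(1)I$. So the Newton decrement is $O(\delta\sqrt n)\le0.1$. For a self-concordant function, a Newton decrement $\nu\le0.68$ implies that the value is within $\nu^2$ of the optimum [1, section 9.6.3]. Thus both points satisfy the $0.04$ condition. ■
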